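# Testing Conductance in Directed Graphs Using Outlinks and Inlinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conductance tester distinguishes graphs in which every cut has conductance at least $\phi$ from graphs that have a balanced cut of conductance at most $\alpha$. We study how many queries this takes in a strongly connected directed graph with $n$ vertices and $m\le n^2$ edges. Conductance and balance are measured by the stationary distribution of the random walk, and the tester explores by following links from samples of that distribution. Let $\phi$ be a small constant. We prove that for $\alpha\ge C/\log n$, a tester that follows only outlinks needs $n/2^{O(1/\alpha)}$ queries, even if every in-degree and out-degree is two. For $n^{-o(1)}\le\alpha\le c/\log n$, the complexity falls to $n^{2/3\pm o(1)}$. With inlinks as well, $\tilde O(\sqrt m)$ queries suffice for $\alpha\le c/\log n$, and $\tilde O(m^{1/2}n^{1/4+O(\alpha)})$ suffice for all $\alpha\le c$. Inlinks do not restore the undirected bound: if $\alpha\log n\to\infty$ and degrees are unrestricted, then $n^{2/3-o(1)}$ queries are needed on graphs with $O(n)$ edges, and $n^{1-o(1)}$ on graphs with $O(n^{3/2})$ edges.

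## 1. Introduction

Andersen, Chung, and Lang showed that a sweep over a personalized PageRank vector partitions a directed graph [Andersen et al. 08a]. Given a seed drawn from the stationary distribution $\pi$ inside a set $S$ of conductance $\alpha$, it finds a set of conductance $O(\sqrt{\alpha\log|S|})$. Their method follows only outlinks. It also loses a logarithm, and it computes $\pi$ in advance from the whole graph, which has remained an obstacle to sublinear algorithms [Macgregor and Sun 21]. We ask how these three features are related, for the most basic task: detecting that a graph has a sparse balanced cut.

For undirected graphs of bounded degree, the answer is known. Conductance $\phi$ can be distinguished from conductance $\alpha$ with about $n^{1/2+O(\alpha/\phi^2)}$ queries [Goldreich and Ron 00, Czumaj and Sohler 10, Nachmias and Shapira 10, Kale and Seshadhri 11], and $\Omega(\sqrt n)$ are necessary [Goldreich and Ron 02]. The closest directed result is the mixing test of [Batu et al. 13], which uses about $n^{2/3}$ walks in an arbitrary Markov chain. The outlink model goes back to [Bender and Ron 02]. In bounded-degree graphs, properties testable with constantly many queries in both directions are testable with $n^{1-\Omega(1)}$ outlink queries [Czumaj et al. 16]. Strong lower bounds have recently been found for acyclicity [Yoshida 26, Czumaj et al. 26]. For directed conductance, we know of no earlier lower bound beyond $\sqrt n$, and no sublinear tester that avoids the logarithmic loss.

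In this paper we obtain the following query bounds, where $\phi$ is a sufficiently small constant and the tester can sample from $\pi$.

| Access | $\alpha\to0$ and $\alpha\log n\to\infty$ | $n^{-o(1)}\le\alpha\le c/\log n$ |
|---|---|---|
| Outlinks | at least $n^{1-o(1)}$ | $n^{2/3\pm o(1)}$ |
| Outlinks and values of $\pi$ | at least $n^{1-o(1)}$ | $n^{1/2\pm o(1)}$ |
| Outlinks and inlinks, $m=O(n)$ | between $n^{2/3-o(1)}$ and $n^{3/4+o(1)}$ | $n^{1/2\pm o(1)}$ |

The logarithm is therefore a cost of following only outlinks, and knowing $\pi$ does not remove it. For every constant $\alpha$, such a tester must read a constant fraction of the graph. Below the logarithmic threshold, not knowing $\pi$ raises the exponent from $1/2$ to $2/3$. In sparse graphs, inlinks can replace $\pi$ below the threshold, and they make sublinear testing possible above it.

The two outlink upper bounds are short applications of known distribution tests. Our contributions are the three lower bounds beyond $\sqrt n$ and the two testers that use inlinks. One entry of the table is not tight, and we count only queries, not running time.

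The paper is organized as follows. Section 2 defines the model. Section 3 proves the linear lower bound, and Section 4 treats outlinks below the threshold. Section 5 treats inlinks. The lemmas are proved in Section 7.

## 2. Preliminaries

Let $G$ be a strongly connected directed graph on a vertex set $V$, with $n$ vertices and $m\le n^2$ edges. Loops and parallel edges are allowed. Let $P(u,v)$ be the fraction of the edges leaving $u$ that enter $v$. Let $W=(I+P)/2$ be the lazy walk, $\pi$ its stationary distribution, and $W^*(v,u)=\pi(u)W(u,v)/\pi(v)$ its time reversal.

The letters $c$ and $C$ denote small and large positive constants. We assume that $n$ is large. Lower bounds are proved for infinitely many $n$.

### 2.1. Conductance and Testers

Define
$$\pi(\partial S)=\sum_{u\in S,\,v\notin S}\pi(u)W(u,v),\qquad \Phi(S)=\frac{\pi(\partial S)}{\min(\pi(S),\pi(\bar S))},$$
and let $\Phi(G)$ be the minimum of $\Phi(S)$ over nonempty proper subsets. By stationarity, $\pi(\partial S)=\pi(\partial\bar S)$.

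**Definition 2.1.** A *balanced $\alpha$-cut* is a set $S$ with $1/3\le\pi(S)\le1/2$ and $\Phi(S)\le\alpha$. Let $\alpha<\phi$ and $\phi\ge1/n$. A *$(\phi,\alpha)$-tester* accepts with probability at least $2/3$ if $\Phi(G)\ge\phi$, and rejects with probability at least $2/3$ if $G$ has a balanced $\alpha$-cut.

A tester knows $n$ and $m$, and may ask about any vertex it has seen. Each of the following counts as one query.

- A *seed query* returns an independent sample from $\pi$.
- An *outlink query* returns the out-degree of $v$, or its $i$th out-neighbor.
- An *inlink query* returns the in-degree $d_{\rm in}(v)$, or the $i$th in-neighbor of $v$.
- A *value query* returns $\pi(v)$.

An *outlink tester* uses only the first two kinds.

**Proposition 2.2.** *For $\alpha\ge C/n$, a $(1/32,\alpha)$-tester needs $\Omega(\sqrt n)$ queries, even using all four kinds.*

This is the birthday argument of [Goldreich and Ron 02]. Compare the graph formed by two random permutations (see Lemma 3.2) with two such graphs on random halves of $V$, joined by exchanging the heads of two random edges. In both cases, every vertex returned is a uniformly random new vertex, until a vertex repeats or an exchanged edge is met. Neither is likely within $c\sqrt n$ queries.

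### 2.2. Walks from Random Seeds

Throughout, $t=\lceil100\phi^{-2}\ln n\rceil$. As in [Andersen et al. 08a], choosing the seed from $\pi$ removes any dependence on the smallest stationary probability.

**Proposition 2.3.**

1. *If $\Phi(G)\ge\phi$, then for $M=W$ and for $M=WW^*$,*
$$\sum_u\pi(u)\,\|M^t(u,\cdot)-\pi\|_1\le n^{-24}.$$
2. *Let $S$ be a balanced $\alpha$-cut with $\alpha t\le10^{-3}$. A seed $u$ satisfies $W^t(u,S)\ge0.99$ with probability at least $1/4$. It satisfies $W^t(u,S)\le0.01$ with probability at least $1/4$.*

*Proof.* Let $f$ have mean zero in $L^2(\pi)$. Since $\|Pf\|\le\|f\|$, we have $\|Wf\|^2\le\langle f,Wf\rangle$. Cheeger's inequality for the reversible chain $(W+W^*)/2$ bounds this by $(1-\phi^2/2)\|f\|^2$ [Sinclair and Jerrum 89, Fill 91]. Hence $\|M^t(u,\cdot)-\pi\|_1\le e^{-\phi^2t/4}\pi(u)^{-1/2}$. Part 1 follows from $\sum_u\sqrt{\pi(u)}\le\sqrt n$.

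A stationary walk crosses from $S$ to $\bar S$ within $t$ steps with probability at most $\alpha t/2$. So the vertices of $S$ with $W^t(u,S)<0.99$ have total mass at most $0.05$. The same argument applies to $\bar S$. □

## 3. A Linear Lower Bound for Outlinks

We now state our main lower bound.

**Theorem 3.1.** *For $C/\log n\le\alpha<1/32$, every outlink $(1/32,\alpha)$-tester needs $n/2^{O(1/\alpha)}$ queries. This holds for graphs in which all in-degrees and out-degrees are two, even if the tester is given $V$ and $\pi$.*

The idea is to hide a shift register in the graph. Its contents define a sparse cut, but a forward path forgets them completely after $k$ steps.

Let $N$ be a power of two, and let $M=2^k\le N$. Both of the following random graphs have vertex set $[N]$ and edges $u\to\sigma_1(u)$ and $u\to\sigma_2(u)$, where $\sigma_1,\sigma_2$ are permutations.

- In $\mathcal Y_N$, the permutations are independent and uniform.
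- In $\mathcal N_{N,k}$, first choose a uniformly random labeling $\ell:[N]\to\{0,1\}^k$ that uses each label $N/M$ times. For $y\in\{0,1\}^{k-1}$, let $\mathrm{Suf}(y)$ and $\mathrm{Pre}(y)$ be the sets of vertices whose labels end and begin with $y$. Independently for each $i$ and $y$, let $\sigma_i$ map $\mathrm{Suf}(y)$ to $\mathrm{Pre}(y)$ by a uniform bijection.

**Lemma 3.2.** *With probability $1-o(1)$, the graph $\mathcal Y_N$ has conductance at least $1/32$. With probability $0.99-O(M^2/N)$, the graph $\mathcal N_{N,k}$ is strongly connected and has a set of $N/2$ vertices with conductance $O(1/k)$.*

The next lemma also allows a few inverse queries, for use in Section 5.

**Lemma 3.3.** *Let an algorithm adaptively ask for at most $q$ values $\sigma_i(u)$ or $\sigma_i^{-1}(u)$, at most $r$ of the second kind. Let $\Delta$ be the total variation distance between its transcripts on $\mathcal Y_N$ and $\mathcal N_{N,k}$.*

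1. *If $r=0$, then $\Delta\le2^{O(k)}q/N$.*
2. *For every $\nu\in(0,1)$, we have $\Delta\le2^{O(k/\nu)}(qN^\nu+r^2)/N$.*

*Proof of Theorem 3.1.* Take $N=n$, and choose $k=\Theta(1/\alpha)$ so that the cut in Lemma 3.2 has conductance at most $\alpha$. If $C$ is large, then $M^2=o(N)$. The tester's acceptance probabilities on the two random graphs then differ by at least $0.3$. Since $\pi$ is uniform, seeds and values can be supplied without looking at the graph. Lemma 3.3(1) gives the bound. □

## 4. Outlinks Below the Logarithmic Threshold

When $\alpha\le c\phi^2/\log n$, a walk stays on one side of a balanced $\alpha$-cut for longer than it would need to mix in a graph of conductance $\phi$. Forward walks can then detect the cut.

### 4.1. Upper Bounds

We use a weighted form of the collision test of [Goldreich and Ron 00]. We state it for slightly dependent samples, which arise in Section 5.

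**Lemma 4.1.** *Let $p,w$ be distributions on $V$, let $0<\varepsilon\le1$, and let $0<\eta\le c\varepsilon^4$. Suppose we receive $2\lceil\sqrt n/\eta^2\rceil$ samples, each of whose laws, given the earlier samples, lies between $(1-\eta)p$ and $(1+\eta)p$. Suppose that at each sample we can evaluate a fixed function $\hat w$ with $(1-\eta)w\le\hat w\le w$. Then we can distinguish $\|p-w\|_1\le\eta/\sqrt n$ from $\|p-w\|_1\ge\varepsilon$, with error probability $O(\eta/\varepsilon^4)$.*

**Theorem 4.2.** *For $\alpha\le c\phi^2/\log n$, there is an outlink $(\phi,\alpha)$-tester making $O(\phi^{-2}n^{2/3}\log n)$ queries. If value queries are also allowed, then $O(\phi^{-2}\sqrt n\log n)$ queries suffice.*

*Proof.* The first test is essentially that of [Batu et al. 13]. For seeds $u,v$, let $p=W^t(u,\cdot)$ and $q=W^t(v,\cdot)$. With $O(n^{2/3})$ samples, one can distinguish $p=q$ from $\|p-q\|_1\ge1$ with error $10^{-4}$ [Chan et al. 14]. Apply this test to 100 pairs of seeds, and reject if any pair is declared different.

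If $\Phi(G)\ge\phi$, then $\mathbb E\|p-q\|_1\le2n^{-24}$, so the samples can be coupled with those of the case $p=q$. If there is a balanced $\alpha$-cut, each pair has $\|p-q\|_1\ge1$ with probability at least $1/16$.

With value queries, apply Lemma 4.1 to $W^t(u,\cdot)$ and $\pi$ for 100 seeds $u$. Take $\varepsilon=0.9$ and $\eta$ a small constant. Correctness again follows from Proposition 2.3. □

### 4.2. The Cost of Not Knowing the Stationary Distribution

**Theorem 4.3.** *For each $\nu\in(0,1)$ there are constants $\phi_\nu,c_\nu>0$ with the following property. If $n^{-\nu/4}\le\alpha\le c_\nu$, every outlink $(\phi_\nu,\alpha)$-tester needs $\Omega(\alpha^2n^{2/3})$ queries, even on graphs with $O(n^{1+\nu})$ edges.*

Unlike Theorem 3.1, this theorem uses the rule that a tester may ask only about vertices it has seen. As in the lower bounds for distribution testing [Batu et al. 13, Valiant 11], collisions on heavy elements will conceal collisions on light ones. Here we must also control what is learned by continuing from a sampled vertex.

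Let $V=[N]\cup\{o\}$. For a small absolute constant $c_0$, put
$$\delta=\frac{\alpha}{100},\quad T=\lfloor c_0\delta N^{2/3}\rfloor,\quad a=\frac1{2T},\quad b=\frac1N,\quad\kappa=\frac{\delta b}{a}.$$
Each $x\in[N]$ is independently *heavy* with probability $\kappa$, and otherwise *light*. It also has an independent uniform sign. For each sign $s$, define $r_s(x)$ as follows.

- If $x$ is heavy, then $r_s(x)=a$.
- If $x$ is light, then in the *mixed graph* $r_s(x)=b$.
- If $x$ is light, then in the *split graph* $r_s(x)=2b$ when $x$ has sign $s$, and $r_s(x)=0$ otherwise.

A *random edge of sign $s$* chooses its head independently, with probability proportional to $r_s(x)/(1-r_s(x))$. Let $D=2\lceil N^\nu/2\rceil$. Each vertex of $[N]$ has $D$ random edges of its own sign, followed by $\lfloor\alpha D\rfloor$ edges to $o$. The vertex $o$ has $D/2$ random edges of each sign. Write $\beta\in[\alpha/2,\alpha]$ for the common value of $P(x,o)$.

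**Lemma 4.4.** *With probability $1-o(1)$, both graphs are strongly connected, the mixed graph has conductance at least $\phi_\nu$, and the split graph has a balanced $\alpha$-cut.*

**Lemma 4.5.** *Suppose an algorithm reveals at most $T/1000$ random edges, each leaving $o$ or a previously revealed vertex. Its acceptance probabilities on the two graphs differ by at most $0.1$.*

*Proof of Theorem 4.3.* Decomposing the walk into excursions from $o$ gives an exact way to produce a seed. With probability $\beta/(1+\beta)$, return $o$. Otherwise follow a uniformly chosen random edge from $o$, and continue along such edges, stopping before each further step with probability $\beta$. This reveals $O(1/\alpha)$ edges in expectation.

A tester making $c\alpha T$ queries can thus be simulated by revealing $T/1000$ edges, except with probability $0.01$. By Lemmas 4.4 and 4.5, it cannot be correct. □

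## 5. Testing with Inlinks

**Theorem 5.1.** *Using seeds, outlinks, and inlinks, but no value queries, there are $(\phi,\alpha)$-testers making*

1. *$O(\phi^{-3}\sqrt m\log^2n)$ queries, if $\alpha\le c\phi^2/\log n$;*
2. *$m^{1/2}n^{1/4+O(\alpha/\phi^2)}(\phi^{-1}\log n)^{O(1)}$ queries, if $\alpha\le c\phi^2$.*

For the first part, we estimate a transition probability at a typical endpoint of a walk. For the second, we reuse one preprocessing stage for many such estimates, and so run the walk backward without knowing $\pi$.

### 5.1. Estimating Probabilities at Typical Vertices

Define
$$R(x)=\sum_{j=0}^{t-1}\sum_ud_{\rm in}(u)W^j(u,x),\qquad\text{so that}\qquad\sum_xR(x)=mt.\tag{5.1}$$
The next lemma is a form of the bidirectional estimator of [Banerjee and Lofgren 15], which builds on the backward push operation of [Andersen et al. 08b].

**Lemma 5.2.** *Let $\mu$ be uniform on a list of at most 100 known vertices, and let $w=\mu W^t$. Fix $s\ge1$ and $\rho\in(0,1)$. After $O(st)$ preprocessing queries, the following holds with probability at least $1-1/n$. There is a fixed function $\hat w$ with $(1-\rho)w\le\hat w\le w$. Moreover, a procedure $\mathtt{Est}(x,\gamma)$ either returns $\hat w(x)$ or correctly reports that $w(x)<\gamma$, using*
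$$O\!\left(\frac{t\log n}{s\rho^2}\cdot\frac{R(x)}{\max(w(x),\gamma)}\right)$$
*queries. This holds for all $x$ and $\gamma\ge0$ with $\max(w(x),\gamma)>0$.*

An individual call may be expensive. If $x$ is drawn from $w$, however, then (5.1) gives $\mathbb E[R(x)/w(x)]\le mt$.

*Proof of Theorem 5.1(1).* For seeds $u,v$, apply Lemma 5.2 with $\rho=0.1$ to $p=W^t(u,\cdot)$ and to $q=W^t(v,\cdot)$. Draw a fresh $x$ from $p$ and compute $\hat p(x)$. Then call the estimator for $q$ with $\gamma=\hat p(x)/2$. Reject if it reports $q(x)<\gamma$ or returns a value below $\gamma$. Perform this experiment 100 times.

If $\Phi(G)\ge\phi$, then $q(x)<0.9p(x)$ has probability at most $10\,\mathbb E\|p-q\|_1=o(1)$. Outside this event the experiment does not reject.

If $S$ is a balanced $\alpha$-cut, then with probability at least $1/16$ we have $p(S)\ge0.99$ and $q(S)\le0.01$. In that case $q(x)<0.4p(x)$ with probability at least $0.99-0.025$, and the experiment rejects.

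The expected cost is $O(st+mt^2\log n/s)$. Take $s=\lceil\sqrt{mt\log n}\,\rceil$, and stop if the cost exceeds a large multiple of this bound. □

### 5.2. Removing the Logarithm

For $w$ as in Lemma 5.2, define
$$w'=wW,\qquad B(x,y)=\frac{w(y)W(y,x)}{w'(x)},\qquad K=WB.$$
Rows of $B$ with $w'(x)=0$ may be defined arbitrarily. On the support of $w$, the chain $K$ is reversible with respect to $w$ and positive semidefinite, since
$$w(y)K(y,z)=\sum_x\frac{w(y)W(y,x)\,w(z)W(z,x)}{w'(x)}.$$
When $w=\pi$, it is the chain $WW^*$ of [Fill 91].

**Lemma 5.3.** *Suppose the preprocessing of Lemma 5.2 succeeds, with $\rho\le1/(4t)$. Steps of $B$ can be simulated so that, given the past, a step from $x$ has law between $(1-\rho)B(x,\cdot)$ and $B(x,\cdot)/(1-\rho)$.*

*Consider $t$-step walks of $K$ with $Q\le n^{O(1)}$ steps in all. Suppose their starting points are independent of the preprocessing and each has marginal law $w$. With probability at least $0.99$, simulating the walks and evaluating $\hat w$ at their endpoints takes*
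$$O\!\left(st+Q+\frac{Qmt^2\log^3n}{s\rho^2}\right)$$
*queries.*

---

**Algorithm 1.** (Testing conductance with inlinks when $\alpha\le c\phi^2$.)

Set $\varepsilon=(1-160\alpha)^t/16$, $\eta=c\varepsilon^5$, $\rho=\eta/(4t)$, and $J=\lceil10/\varepsilon\rceil$. Set $Q=2Jt\lceil\sqrt n/\eta^2\rceil$ and $s=\lceil\sqrt{Qm}\,\rceil$.

*Preprocessing:*

1. Draw 100 seeds. Let $\mu$ be uniform on this list, and let $w=\mu W^t$.
2. Prepare the estimator of Lemma 5.2.

*Test:*

1. Draw $J$ independent vertices $y$ from $w$, using fresh forward walks.
2. For each $y$, simulate walks by Lemma 5.3, and compare $K^t(y,\cdot)$ with $w$ by Lemma 4.1.
3. Reject if any comparison reports a difference, or if the budget of Lemma 5.3 is exceeded. Otherwise accept.

---

*Proof of Theorem 5.1(2).* We have $1/\varepsilon\le16n^{O(\alpha/\phi^2)}\le n$. The cost is $m^{1/2}n^{1/4}(t/\varepsilon)^{O(1)}$, as claimed. Our choice of $\rho$ ensures that the simulated samples satisfy the hypothesis of Lemma 4.1. The $J$ comparisons have total error probability $O(J\eta/\varepsilon^4)\le0.01$.

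Suppose that $\Phi(G)\ge\phi$. Put $\xi=\|w-\pi\|_1$, so that $\mathbb E\xi\le n^{-24}$. The joint laws $w(y)W(y,x)$ and $\pi(y)W(y,x)$ are at distance $\xi$, and therefore
$$\sum_x\pi(x)\|B(x,\cdot)-W^*(x,\cdot)\|_1\le2\xi.$$
Couple a walk of $K$ started from $w$ with a walk of $WW^*$ started from $\pi$. Their $t$-step trajectories are at $\ell_1$ distance at most $(2t+1)\xi$. Proposition 2.3 now gives
$$\mathbb E_{y\sim w}\|K^t(y,\cdot)-w\|_1\le(2t+3)\xi+n^{-24}.$$
Since $J/\eta=O(n^6)$ and $t=O(n^2\log n)$, all $J$ distances are at most $\eta/\sqrt n$ with probability $1-o(1)$. The algorithm accepts with probability at least $2/3$.

Now suppose that $S$ is a balanced $\alpha$-cut. The number $w(S)$ is an average of 100 independent variables in $[0,1]$ with mean $\pi(S)$. It therefore lies in $[1/6,5/6]$ with probability at least $0.99$. Let $\chi$ be the probability that one step of $W$ from $w$ crosses the cut. Then $\mathbb E\chi=2\pi(\partial S)\le\alpha$, so $\chi\le20\alpha$ with probability at least $0.95$.

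Assume both events, and let $f=1_S-w(S)$. In $L^2(w)$ we have $\|f\|^2\ge1/8$. A stationary step of $K$ crosses the cut with probability at most $2\chi$, so $\langle f,(I-K)f\rangle\le\chi$. As in the undirected testers, we apply Jensen's inequality to the spectrum of $K$:
$$2\varepsilon=\tfrac18(1-160\alpha)^t\le\langle f,K^tf\rangle\le\mathbb E_{y\sim w}\|K^t(y,\cdot)-w\|_1.$$
Each $y$ thus has distance at least $\varepsilon$ with probability at least $\varepsilon/2$. One of the $J$ choices does, except with probability $e^{-5}$. The algorithm rejects with probability at least $2/3$. □

### 5.3. The Limits of Inlinks

**Theorem 5.4.** *Suppose that $\alpha<1/60$ and $\alpha\log n\to\infty$. A $(1/60,\alpha)$-tester using all four kinds of queries needs $n^{1-o(1)}$ queries on graphs with $O(n^{3/2})$ edges. It needs $n^{2/3-o(1)}$ queries on graphs with $O(n)$ edges. No bound on the maximum degree is imposed.*

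For constant $\phi\le1/60$ and $\alpha\to0$ in this range, Theorems 5.1 and 5.4 locate a density threshold. Testing with $n^{1-\Omega(1)}$ queries is possible for $m\le n^{3/2-\Omega(1)}$, and impossible for $m=O(n^{3/2})$.

*Proof.* Let $N$ be a power of four, and let $k=\lceil C/\alpha\rceil=o(\log N)$. Take $\mathcal Y_N$ or $\mathcal N_{N,k}$ as a *core*, and repeat each of its edges $k$ times. Add a vertex $o$, with one edge from each core vertex and $h=\sqrt N$ edges to each core vertex. For the second statement, subdivide every edge leaving $o$. Order the in-list of each core vertex at random.

Put $\beta=1/(2k+1)$. The stationary distribution is uniform on the core. The vertex $o$ has $\beta$ times the mass of the core, and so do the subdivision vertices together, if present. In particular, $\pi$ does not depend on the permutations. The cut of Lemma 3.2 is balanced and has conductance $O(1/k)\le\alpha$.

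Suppose instead that the core has conductance at least $1/32$. By taking complements, it suffices to consider a set $S$ containing at most half the core. The core edges give $\pi(\partial S)\ge\pi(S\cap\text{core})/43$. If $o\in S$, then at least half the routes from $o$ to the core leave $S$. If $o\notin S$, then every subdivision vertex in $S$ receives its mass across the cut. Either way, $\pi(\partial S)\ge\pi(S\setminus\text{core})/8$. Hence the graph has conductance at least $1/60$.

In simulating $q$ queries, we need an inverse query only when a probe of an in-list lands on a core edge. Until $h/2$ entries of a list have been probed, this has probability at most $4k/h$. At most $2q/h$ lists receive more probes, and each costs at most two inverse queries. With probability $0.99$, therefore, $r=O(kq/h)$ inverse queries suffice.

Fix $\nu>0$ and take $q=N^{1-2\nu}$. The bound in Lemma 3.3(2) is then $o(1)$, so the tester fails. Finally, $n=N+1$ in the first construction, and $n=\Theta(m)=\Theta(N^{3/2})$ in the second. □

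## 6. Concluding Remarks

### 6.1. Testing by Edit Distance

Changing $\varepsilon n$ edges of $\mathcal N_{n,k}$ leaves a bisection crossed by $O((1/k+\varepsilon)n)$ edges. The proof of Theorem 3.1 therefore also applies to the usual formulation of testing edge expansion, in which graphs $\varepsilon$-far from having expansion $\alpha$ must be rejected. For every small constant $\alpha$ and every $\varepsilon\le c\alpha$, this takes $\Omega(n)$ outlink queries.

### 6.2. What Remains Open?

We have not determined the exponent for sparse graphs with inlinks above the threshold. It lies between $2/3$ and $3/4$. For bounded maximum degree, our lower bound is only $1/2$. We also leave open the outlink exponent when $\alpha=\Theta(1/\log n)$.

## 7. Appendix: Proofs of the Lemmas

### 7.1. The Hidden Shift Register

*Proof of Lemma 3.2.* With probability $1-o(1)$, the 4-regular graph formed by two uniform permutations has second eigenvalue at most $2\sqrt3+0.01<3.5$ [Friedman 08]. Then $(W+W^*)/2$ has spectral gap at least $1/16$, and so conductance at least $1/32$.

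The de Bruijn graph on $\{0,1\}^k$ joins each word to its two left shifts. It has a bisection crossed by $O(2^k/k)$ edges [Leighton 92]. The labels of a random edge of $\mathcal N_{N,k}$ form a uniform de Bruijn edge. The preimage of the bisection therefore has expected conductance $O(1/k)$, and Markov's inequality applies.

For connectivity, we count nonempty proper sets $S$ invariant under both permutations. Let $L=2N/M$ and $s_y=|S\cap\mathrm{Suf}(y)|$. The expected number of invariant sets with given counts is at most $\prod_y\binom L{s_y}^{-1}$.

Call $y$ *full* if $s_y=L$, *empty* if $s_y=0$, and *partial* otherwise. Invariance gives $|S\cap\mathrm{Pre}(y)|=s_y$. So a full word and an empty word cannot be adjacent in the de Bruijn graph on $\{0,1\}^{k-1}$. That graph is connected and has degree at most four. Hence there are $j\ge1$ partial words, and once they are chosen, the full words can be chosen in at most $16^j$ ways. Since $\sum_{0<s<L}\binom Ls^{-1}=O(1/L)$, the expected number of invariant sets is at most $\sum_{j\ge1}O(M/L)^j$. This gives the failure probability $O(M^2/N)$. □

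*Proof of Lemma 3.3.* We show that most transcripts on $\mathcal Y_N$ are almost as likely on $\mathcal N_{N,k}$, a standard way to bound $\Delta$ [Patarin 08]. We may assume that the algorithm is deterministic and reveals exactly $q$ distinct edges.

Set $\lambda=1$ for part 1 and $\lambda=N^\nu$ for part 2. Put $b=4^{4k+1}$ and $A_{\max}=4qb$. We may assume that $A_{\max}\le N$, since otherwise the bounds are trivial.

**Typical transcripts.** Let $H$ be the graph of revealed edges. Call an edge *backward* if it was revealed by an inverse query. Any other edge is a *tree edge* if its head was new when it was revealed, and a *collision edge* otherwise. The tree edges form a forest in which each vertex has at most one incoming edge.

Ignoring directions, call a simple path or cycle *tight* if it contains no backward edge and has at most $4k$ consecutive tree edges. Loops and pairs of parallel edges count as cycles. Give a tight path with $j$ collision edges the weight $\lambda^j$.

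Let $A(u)$ be the total weight of tight paths starting at $u$, including the trivial path, and let $A=\sum_uA(u)$. Let $A^\circ$ be the part of $A$ from paths that begin and end with collision edges. The graph $H$ has at most $2q$ vertices, each of degree at most four, so
$$A\le2qb+b^2A^\circ.$$

Run the algorithm on $\mathcal Y_N$, and stop it if $A^\circ>2q/b$. Before it stops, $A\le A_{\max}$. Only a collision edge can increase $A^\circ$, and a collision edge $uv$ increases it by at most $2\lambda A(u)A(v)$. A forward query at $u$ returns any given vertex with probability at most $2/N$. It therefore increases $A^\circ$ by at most $4\lambda A(u)A_{\max}/N$ in expectation, and closes a tight cycle with probability at most $2A(u)/N$.

Each vertex receives at most two forward queries, and $A(u)$ never decreases. The sum of $A(u)$ over these queries is thus at most $2A_{\max}$. It follows that $\mathbb EA^\circ\le8\lambda A_{\max}^2/N$ for the stopped process.

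Call a transcript *good* if $A\le A_{\max}$ and there is no tight cycle. By Markov's inequality,
$$\Pr_{\mathcal Y}[\text{not good}]=O(\lambda b^3q/N).\tag{7.1}$$

Fix a good transcript. Let $Y$ be the set of vertices joined by a tight path to an endpoint of a backward edge. In part 1, $Y$ is empty. In part 2, a tight path has at most $\log_\lambda A_{\max}\le1/\nu$ collision edges. Its length is therefore $O(k/\nu)$, and $|Y|\le2^{O(k/\nu)}r$.

**Compatible labelings.** Let $H$ have $h$ vertices. An edge $u\to v$ requires bit $j+1$ of $\ell(u)$ to equal bit $j$ of $\ell(v)$, for each $j<k$. These are $(k-1)q$ equalities, so there are at least $M^h(M/2)^{-q}$ compatible labelings of $H$. Regard the equalities as edges of a graph on the bits. A uniform compatible labeling gives an independent fair value to each component of this graph.

We claim that a simple path of equalities that uses no backward edge projects to a tight path of $H$. The projection does not backtrack. Along a stretch of tree edges, it must first move against the edges and then along them. The bit index increases in the first phase and decreases in the second, so the stretch has at most $2k$ edges. If the projection repeated a vertex, its first repetition would give a tight cycle. This proves the claim.

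Consequently, each vertex outside $Y$ has a uniform label. Two such vertices have independent labels unless a tight path joins them. If $h_z$ is the number of vertices of $H$ labeled $z$, it follows that
$$\mathbb E\sum_z(h_z-h/M)^2\le2A_{\max}+2|Y|^2.\tag{7.2}$$

**The likelihood ratio.** Write $(N)_j$ for the falling factorial. For counts $e_1,\dots,e_J$ with sum $e\le N/(2J)$, define
$$F(e_1,\dots,e_J)=J^e\,\frac{\prod_z(N/J)_{e_z}}{(N)_e}.$$
Let $\psi(x)=\int_0^x\ln(1-s)\,ds$. For $j\le L/2$, comparing a sum with an integral gives
$$0\le\ln (L)_j-j\ln L-L\psi(j/L)\le2j/L.$$
Since $-2\le\psi''\le0$ on $[0,1/2]$, expanding about $e/N$ gives
$$-\frac JN\sum_z(e_z-e/J)^2-\frac{2e}N\le\ln F\le\frac{2Je}N.\tag{7.3}$$

The probability of the transcript is the probability that the graph contains $H$. Let $q_i$ be the number of revealed edges of $\sigma_i$. Given a labeling, let $q_{iy}$ be the number of these that leave $\mathrm{Suf}(y)$. Then
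$$\Pr_{\mathcal Y}[H]=\prod_i\frac1{(N)_{q_i}},\qquad
\Pr_{\mathcal N}[H]=\sum_{\ell\text{ compatible}}\frac{\prod_z(N/M)_{h_z}}{(N)_h}\prod_{i,y}\frac1{(2N/M)_{q_{iy}}}.$$
Using our count of compatible labelings, and then (7.3), Jensen's inequality, and (7.2), we obtain
$$\frac{\Pr_{\mathcal N}[H]}{\Pr_{\mathcal Y}[H]}\ge\mathbb E_\ell\,\frac{F((h_z)_z)}{\prod_iF((q_{iy})_y)}\ge1-O\!\left(\frac{M(A_{\max}+|Y|^2)}N\right).$$
Adding this deficit to (7.1) bounds $\Delta$ and proves both parts. □

### 7.2. Collisions and Heavy Vertices

*Proof of Lemma 4.1.* Let the samples be $x_1,\dots,x_{2r}$, and put $\omega=\hat w+\eta/n$. Define
$$Z=\frac1{r^2}\sum_{i\le r<j}\frac{1[x_i=x_j]}{\omega(x_i)},\qquad\Lambda=\sum_x\frac{p(x)^2}{\omega(x)}\ge\frac12.$$
For independent samples from $p$, we have $\mathbb EZ=\Lambda$ and
$$\operatorname{Var}Z\le\frac1{r^2}\sum\frac{p^2}{\omega^2}+\frac2r\sum\frac{p^3}{\omega^2}\le\frac{n\Lambda}{\eta r^2}+\frac{2\Lambda}r\sqrt{\frac{n\Lambda}\eta}=O(\eta)\Lambda^2.$$
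Under the actual hypothesis, the joint law of any four samples is within a factor $1\pm O(\eta)$ of the product law. Every term of $Z$ and $Z^2$ is nonnegative, so we still have $\mathbb E(Z-\Lambda)^2=O(\eta)\Lambda^2$. Thus $|Z-\Lambda|\le\varepsilon^2\Lambda/10$, except with probability $O(\eta/\varepsilon^4)$.

Replacing $\omega$ by $\omega_0=w+\eta/n$ changes $\Lambda$ by a factor $1\pm O(\eta)$. Also,
$$\sum p^2/\omega_0=1-\eta+\sum(p-\omega_0)^2/\omega_0.$$
If $\|p-w\|_1\le\eta/\sqrt n$, the last sum is $O(\eta)$. If $\|p-w\|_1\ge\varepsilon$, it is at least $(\varepsilon-\eta)^2/(1+\eta)$, by Cauchy–Schwarz. It therefore suffices to compare $Z$ with $1+\varepsilon^2/2$. □

*Proof of Lemma 4.4.* By Chernoff bounds, the following hold with probability $1-o(1)$. The values $r_s(x)$ sum to $(1+o(1))\delta$ over heavy vertices, and to $1+o(1)$ over light vertices. Each sign has at least $N/3$ light vertices. No vertex has more than $2\delta D$ edges to heavy vertices.

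Let $L$ be the set of all light vertices in the mixed graph, or of those of one sign in the split graph. The probability that some nonempty proper subset of $L$ has no edge to the rest of $L$ is at most
$$\sum_{0<j<|L|}\binom{|L|}je^{-Dj(|L|-j)/(2N)}=o(1).$$
The vertex $o$ has an edge into each such $L$. With probability $1-o(1)$, each heavy vertex has a light in-neighbor. Every other vertex points to $o$, so both graphs are strongly connected.

In the split graph, let $S$ consist of the vertices of one sign. From any vertex of $S$, a step of $P$ leaves $S$ with probability at most $\beta+2\delta\le1.04\beta$. The flow of $P$ into $S$ is at least $0.49\pi(o)=0.49\beta/(1+\beta)$. Hence $\pi(S)\ge1/3$, and the sign class of smaller mass is a balanced $\alpha$-cut.

In the mixed graph, all random edges have the same distribution $p$. Put $J=\lceil2/\nu\rceil+1$ and $\varepsilon=1/(48J)$, and take $c_\nu\le\varepsilon$. Two further properties hold with probability $1-o(1)$.

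(a) For every set $A$, all but $\varepsilon N$ vertices send a fraction $p(A)\pm\varepsilon$ of their random edges into $A$.

(b) For every set $U$ with $|U|\le\varepsilon N$, at most $|U|N^{-\nu/2}$ vertices send more than $5\varepsilon D$ random edges into $U$.

Indeed, $p(U)\le4\varepsilon$ in (b). In either statement, vertices are therefore exceptional independently, each with probability at most $2e^{-2\varepsilon^2D}$. For (a), take a union bound over at most $4^n$ pairs of sets. For (b), a violation with $|U|=j$ requires $j'=\lfloor jN^{-\nu/2}\rfloor+1$ exceptional vertices. Its probability is at most $n^{j+j'}(2e^{-2\varepsilon^2D})^{j'}=n^{-\omega(1)}$.

Fix $A$. By (a), we have $|P(u,A)-p(A)|\le2\varepsilon$ outside a set of at most $\varepsilon N$ vertices. By (b), each further step of $P$ adds at most $6\varepsilon$ to the error, and shrinks the exceptional set by a factor $N^{\nu/2}$. Thus $|P^J(u,A)-p(A)|\le1/8$ for every $u$. By stationarity, $|P^J(u,A)-\pi(A)|\le1/4$.

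If $\pi(A)\le1/2$, a walk of $P$ started from $\pi$ restricted to $A$ therefore leaves $A$ within $J$ steps with probability at least $1/4$. This probability is at most $2J\Phi(A)$, so we may take $\phi_\nu=1/(8J)$. □

*Proof of Lemma 4.5.* We reveal an edge of sign $s$ by a sequence of *rounds of sign $s$*. In each round, every $x\in[N]$ *rings* independently with probability $r_s(x)$. We repeat until exactly one vertex rings, and use it as the head. This gives the correct distribution. Except on an event of probability $o(1)$, each round succeeds with probability at least $1/3$. So $T$ rounds suffice with probability at least $0.99$.

Show the algorithm every ring, together with the sign of each vertex that has rung. Signs do not affect the mixed graph. There we may redefine the sign of a light vertex to be the sign of the round in which it first rings. In both processes, the sign of the next round is now determined by the history. Given the history, the hidden types of different vertices are independent, because the likelihood factors over vertices.

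Consider a vertex that has rung $j$ times in $\tau\le T$ rounds. The joint probability of its record and of its being heavy is the same in both processes. It equals $\kappa a^j(1-a)^{\tau-j}$, halved if $j\ge1$, and $(1-a)^\tau\ge1/2$. In both processes, the joint probability of its record and of its being light is

- $(1-\kappa)(1-O(bT))$, if $j=0$;
- $(1-\kappa)b(1-O(bT))$, if $j=1$ and its sign agrees with the round in which it rang;
- zero, if $j=1$ and its sign disagrees;
- at most $(2b)^j$, if $j\ge2$.

We compare the conditional laws of its next observation, using $\kappa a=\delta b$.

If $j=0$, it rings and shows a given sign with probability $O(b)$. The two probabilities agree within a factor $1+O(bT)$. The $\chi^2$ divergence is $O(b^3T^2)$.

If $j=1$, its posterior probability of being heavy is $\Omega(\delta)$, and the two posteriors agree within a factor $1+O(bT)$. Its ringing probabilities are thus $\Omega(\delta a)$, and differ by $O(abT+b)=O(b)$.

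If $j\ge2$, its posterior probability of being light is $O(b/(\delta a))=o(1)$. Both ringing probabilities are $a\pm O(b/\delta)$.

For all $j\ge1$, the $\chi^2$ divergence is therefore $O(b^2/(\delta^3a))$. The expected number of vertices that ever ring is $O(T)$. Relative entropy is at most $\chi^2$ divergence, and it adds over vertices and rounds. The relative entropy of the two histories is thus
$$O\!\left(T\cdot Nb^3T^2+T\cdot\frac{Tb^2}{\delta^3a}\right)=O\!\left(\frac{T^3}{\delta^3N^2}\right)=O(c_0^3).$$
For small $c_0$, Pinsker's inequality completes the proof. □

### 7.3. Running the Walk Backward

*Proof of Lemma 5.2.* The preprocessing stores $s$ independent walks $X_0,\dots,X_t$ started from $\mu$. Given $x$ and a scale $\zeta$, put $\theta=s\rho^2\zeta/(Ct\log n)$. Set $g_t=1_x$, and for $j=t,\dots,1$ define
$$r_j=g_j\,1[g_j\le\theta],\qquad g_{j-1}=W(g_j-r_j).$$
Computing $g_{j-1}$ costs $O(d_{\rm in}(u))$ queries for each $u$ with $g_j(u)>\theta$. Since $g_j\le W^{t-j}1_x$, the total cost is $O(R(x)/\theta)$. By telescoping,
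$$w(x)=\mu g_0+\mathbb E\sum_{j=1}^tr_j(X_j).$$
Let $z$ be the estimate obtained by averaging over the stored walks. Each walk contributes a number in $[0,t\theta]$. By Bernstein's inequality, with probability at least $1-n^{-10}$,
$$|z-w(x)|\le(\rho/3)\max(w(x),\zeta).\tag{7.4}$$

If $\gamma>1$, the procedure reports $w(x)<\gamma$ at once. Otherwise it tries $\zeta=1,1/2,1/4,\dots$. If $z\ge2\zeta$, it returns $(1-\rho/3)z$. If $z<2\zeta$ and $3\zeta\le\gamma$, it reports $w(x)<\gamma$.

By (7.4), a returned value lies in $[(1-\rho)w(x),w(x)]$, and $z<2\zeta$ implies $w(x)<3\zeta$. So the reports are correct, and the last scale is at least $\max(w(x),\gamma)/6$. The costs form a geometric series with the stated sum. A returned value does not depend on $\gamma$, and we call it $\hat w(x)$.

If $w(x)=0$, every estimate is zero, and we set $\hat w(x)=0$. Otherwise $w(x)\ge(2m)^{-t}/100$, so only $O(t\log n)$ scales are relevant. A union bound over vertices and scales finishes the proof. □

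*Proof of Lemma 5.3.* Using fresh walks, store $s$ independent pairs $(y,x)$ with law $w(y)W(y,x)$. Conditioned on the second coordinates, the first coordinates are independent samples from the corresponding rows of $B$. To step backward from $x$, use an unused pair ending at $x$, if there is one.

If there is none, read the in-list of $x$ and the out-degrees of its entries, unless this has been done already. For each $y$ with $W(y,x)>0$, draw a fresh exponential variable $E_y$ of mean one. Move to the vertex with the largest *score* $\hat w(y)W(y,x)/E_y$. Its law is proportional to $\hat w(y)W(y,x)$, which gives the claimed accuracy.

As in precision sampling [Andoni et al. 11], we can find the winner without computing every score. Start with $\lambda=\max_y1/E_y$. Call $\mathtt{Est}(y,\lambda E_y/W(y,x))$ for every $y$, and halve $\lambda$ until some returned value gives a score of at least $\lambda$. Every vertex with such a score has its value returned, so the winner is identified.

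The largest score is $\sum_y\hat w(y)W(y,x)/E$, where $E$ is exponential with mean one. The final $\lambda$ is therefore at least $w'(x)/(4E)$. With probability $1-o(1)$, throughout the sim\-ulation, every $E$ is $O(\log n)$ and every $E_y$ is at least $n^{-C}$. Also,
$$\mathbb E[E_y^{-1};\,E_y\ge n^{-C}]=O(\log n).$$
Restricted to this event, the expected cost of the calls at $x$ is
$$O\!\left(\frac{t\log^3n}{s\rho^2}\cdot\frac{\sum_yR(y)W(y,x)}{w'(x)}\right).$$

Since $(1-\rho)^{-t}\le2$, each backward step starts from a vertex whose law is at most $2w'$. This remains true when we condition on the second coordinates of the stored pairs. By (5.1), the expected cost per step is $O(mt^2\log^3n/(s\rho^2))$. Each endpoint has law at most $2w$, so evaluating $\hat w$ there costs no more.

It remains to pay for reading in-lists. Let $c_x$ be the number of stored pairs ending at $x$. The list of $x$ is read only if more than $c_x$ backward steps start there. Given the counts, this has probability at most $2Qw'(x)/(1+c_x)$. Since $c_x$ is binomial, $\mathbb E[1/(1+c_x)]\le1/(sw'(x))$. The expected cost of all the lists is thus
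$$O\Big(\sum_xd_{\rm in}(x)\,Q/s\Big)=O(Qm/s).$$
Markov's inequality completes the proof. □

## References

[Andersen et al. 08a] R. Andersen, F. Chung, and K. Lang. "Local Partitioning for Directed Graphs Using PageRank." *Internet Math.* 5 (2008), 3–22.

[Andersen et al. 08b] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, and S.-H. Teng. "Local Computation of PageRank Contributions." *Internet Math.* 5 (2008), 23–45.

[Andoni et al. 11] A. Andoni, R. Krauthgamer, and K. Onak. "Streaming Algorithms via Precision Sampling." In *FOCS*, 2011.

[Banerjee and Lofgren 15] S. Banerjee and P. Lofgren. "Fast Bidirectional Probability Estimation in Markov Models." In *NIPS*, 2015.

[Batu et al. 13] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, and P. White. "Testing Closeness of Discrete Distributions." *J. ACM* 60 (2013).

[Bender and Ron 02] M. Bender and D. Ron. "Testing Properties of Directed Graphs: Acyclicity and Connectivity." *Random Structures Algorithms* 20 (2002).

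[Chan et al. 14] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. "Optimal Algorithms for Testing Closeness of Discrete Distributions." In *SODA*, 2014.

[Czumaj and Sohler 10] A. Czumaj and C. Sohler. "Testing Expansion in Bounded-Degree Graphs." *Combin. Probab. Comput.* 19 (2010).

[Czumaj et al. 16] A. Czumaj, P. Peng, and C. Sohler. "Relating Two Property Testing Models for Bounded Degree Directed Graphs." In *STOC*, 2016.

[Czumaj et al. 26] A. Czumaj, P. Peng, and Y. Wang. "Near-Linear Lower Bounds for Testing Directed Acyclicity." arXiv:2611.04901, 2026.

[Fill 91] J. A. Fill. "Eigenvalue Bounds on Convergence to Stationarity for Nonreversible Markov Chains, with an Application to the Exclusion Process." *Ann. Appl. Probab.* 1 (1991), 62–87.

[Friedman 08] J. Friedman. "A Proof of Alon's Second Eigenvalue Conjecture and Related Problems." *Mem. Amer. Math. Soc.* 195 (2008).

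[Goldreich and Ron 00] O. Goldreich and D. Ron. "On Testing Expansion in Bounded-Degree Graphs." ECCC TR00-020, 2000.

[Goldreich and Ron 02] O. Goldreich and D. Ron. "Property Testing in Bounded Degree Graphs." *Algorithmica* 32 (2002).

[Kale and Seshadhri 11] S. Kale and C. Seshadhri. "An Expansion Tester for Bounded Degree Graphs." *SIAM J. Comput.* 40 (2011).

[Leighton 92] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures.* Morgan Kaufmann, 1992.

[Macgregor and Sun 21] P. Macgregor and H. Sun. "Local Algorithms for Finding Densely Connected Clusters." In *ICML*, 2021.

[Nachmias and Shapira 10] A. Nachmias and A. Shapira. "Testing the Expansion of a Graph." *Inform. and Comput.* 208 (2010).

[Patarin 08] J. Patarin. "The 'Coefficients H' Technique." In *Selected Areas in Cryptography*, 2008.

[Sinclair and Jerrum 89] A. Sinclair and M. Jerrum. "Approximate Counting, Uniform Generation and Rapidly Mixing Markov Chains." *Inform. and Comput.* 82 (1989).

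[Valiant 11] P. Valiant. "Testing Symmetric Properties of Distributions." *SIAM J. Comput.* 40 (2011).

[Yoshida 26] Y. Yoshida. "Lower Bounds for Testing Directed Acyclicity in the Unidirectional Bounded-Degree Model." arXiv:2604.13577, 2026.
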